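# A Short Proof of Convergence and Near-Optimality for Stochastic Electric Vehicle Charging with Discrete Charging Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gan, Topcu and Low designed a stochastic distributed algorithm that schedules $N\ge 2$ electric vehicles (EVs), each charging at a fixed rate without interruption, so as to reduce the squared norm of the total demand. They showed that it converges almost surely to an equilibrium, that every equilibrium is a Nash equilibrium, and that its sub-optimality gap is at most twice the sum of the squared norms of the EVs' profiles.**

**We derive all of these guarantees from one identity and one first-order optimality condition. The identity writes a change in cost as a linear term plus an interaction between distinct EVs. An upper bound on the interaction gives convergence, in finite expected time, and a lower bound gives the gap. No martingale theory, invariant sets, rank condition or relaxed scheduling problem is needed. Two examples show that the constants produced by the argument are sharp.**

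***Index Terms*—electric vehicle charging, stochastic algorithm, Nash equilibrium, gradient projection.**

## Notation

| Symbol | Meaning |
|---|---|
| $m,n$ | EV indices in $\{1,\dots,N\}$ |
| $D$ | non-EV demand, a vector in $\mathbb R^T$ |
| $\mathcal F_n$ | set of profiles available to EV $n$ |
| $C_n$ | common squared norm of the profiles in $\mathcal F_n$ |
| $r=(r_1,\dots,r_N)$ | joint charging profile |
| $y_n$ | $D+\sum_{m\ne n}r_m$, the total demand without EV $n$ |
| $\langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert$ | Euclidean inner product and norm |

## I. Introduction

Electric vehicles are large loads, but their owners seldom mind at which hour of the night they are charged. A transformer can use this freedom to level the demand it serves. If chargers run at one rate and may not pause, the resulting scheduling problem is discrete. It is also delicate to solve in a distributed way, because vehicles that react to a common signal tend to crowd into the same hours.

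Work on decentralized charging may be grouped by whether the rate is continuous or discrete. For continuous rates, reference [1] treats large populations of vehicles, with an optimality guarantee when they are identical, and reference [2] obtains optimality without that restriction. For discrete rates, Gan, Topcu and Low [3] introduce the Distributed Stochastic Charging (DSC) algorithm and prove the guarantees studied here. Their sequel [4] allows certain infinite sets of profiles, characterizes the equilibria, and again builds on martingale theory. References [3], [4] are the closest work, and contain the only proofs of these guarantees known to us. In related settings, reference [5] combines gradient projection with randomized rounding to reach a Nash equilibrium in finite expected time, and reference [6] relaxes aggregative problems by randomization.

This paper gives a simpler proof of the main result of [3], namely its Theorems 1–4, with no added assumption and the same constant. There are three simplifications. First, we cancel each EV's own quadratic term before any randomness enters. This leaves one identity that serves all four theorems. Second, we apply the optimality condition of the update at every feasible profile, whereas [3] applies it only at equilibria. This gives a strict expected decrease directly, and existence and convergence then follow from one telescoping sum. Third, the same identity compares an equilibrium with any other schedule, so no relaxed problem is introduced.

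The tools are classical. The cancellation is analogous to replacing $x^2$ by $x$ in binary optimization [7]. The decrease estimate follows the usual analysis of gradient projection [8, Section 2.3], and the telescoping sum is Foster's drift argument [9]. Adding up the players' equilibrium inequalities is done in [3] and is standard in work on the price of anarchy [10].

Section II recalls the scheduling problem. Section III states the algorithm and its guarantees, and compares the proofs. Section IV gives two examples, and Section V concludes. The complete proof is in the appendix and relies on no cited result.

## II. Problem Formulation

We use the model of [3]. A transformer serves $N\ge2$ EVs over $T$ time slots, under the following assumptions.

- **A1** Each EV has a single positive charging rate.
- **A2** Each EV charges in one unbroken run of prescribed length, between its plug-in time and its deadline.
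- **A3** Runs consist of whole slots, and each EV has at least one admissible run.

Let $\mathcal F_n\subset\mathbb R^T$ be the set of profiles of the admissible runs of EV $n$. These profiles are shifts of one another, so they have three properties.

- **P1** $\mathcal F_n$ is finite and nonempty.
- **P2** All vectors in $\mathcal F_n$ have the same squared norm $C_n$.
- **P3** All vectors in $\mathcal F_n$ have nonnegative entries.

Call $r$ *feasible* if $r_n\in\mathcal F_n$ for all $n$. The **optimal discrete charging** (ODC) problem is to minimize

$$L(r):=\Big\|D+\sum_n r_n\Big\|^2 \tag{1}$$

over feasible $r$. We write $r^{\rm ODC}$ for a minimizer.

*Remark 1:* The appendix uses only P1–P3, and uses P3 only for Theorem 4. Like the theorems of [3], it concerns the objective (1). We do not treat the other objectives mentioned in [3, Remark 2] or the infinite sets of [4].

## III. Algorithm

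### A. The Stochastic Algorithm

Let $R_n$ be the matrix whose columns are the elements of $\mathcal F_n$, and let $\Theta_n$ be the set of probability vectors on $\mathcal F_n$. The mean of $p\in\Theta_n$ is $R_np$, and these means fill the convex hull $\operatorname{conv}(\mathcal F_n)$.

**Algorithm DSC** [3]**:** Set $r^0:=0$. For $k=1,2,\dots$:

1) The transformer announces $d^k:=\big(D+\sum_n r_n^{k-1}\big)/N$.

2) Each EV $n$ finds
$$p_n^k\in\operatorname*{argmin}_{p\in\Theta_n}\Big\|\frac N{N-1}\big(d^k-r_n^{k-1}\big)+R_np\Big\|^2. \tag{2}$$

3) Each EV $n$ draws $r_n^k$ from $p_n^k$. Given the past, the draws are independent.

Independence is implicit in the description in [3] and is used in its analysis. Ties in (2), if there are any, may be broken by any fixed rule. Then $r^1,r^2,\dots$ is a time-homogeneous Markov chain on the feasible profiles.

### B. Performance Guarantees

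**Definition 1:** *A feasible profile $r$ is an equilibrium if one iteration of Algorithm DSC started at $r$ returns $r$ with probability 1.*

The theorems below are numbered as in [3]. They assume $N\ge2$ and P1–P3, and allow any $D\in\mathbb R^T$.

**Theorem 1:** *At least one equilibrium exists.*

**Theorem 2:** *With probability 1, the sequence $r^1,r^2,\dots$ reaches an equilibrium and remains there. The number of iterations needed has finite expectation.*

*Proof of Theorems 1 and 2:* See Appendix B. □

The next two theorems describe the profile at which the algorithm settles.

**Theorem 3:** *A feasible profile is an equilibrium if and only if it is a Nash equilibrium, meaning that no EV $n$ can lower $L$ by switching alone to another profile in $\mathcal F_n$.*

*Proof:* See Appendix C. □

Reference [3] states the "only if" part. The converse is due to [4].

**Theorem 4:** *Every equilibrium $r$ satisfies*
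$$L(r)-L(r^{\rm ODC})\le 2\sum_n C_n.$$

*Proof:* See Appendix D. □

*Remark 2:* The small sub-optimality ratio discussed in [3] is a consequence. Assume A1–A3 and $D\ge0$, and let $W_n:=\sum_t r_n(t)$, which is the same for all $r_n\in\mathcal F_n$. Nonnegativity and the Cauchy–Schwarz inequality give $L(r^{\rm ODC})\ge\|D\|^2+(\sum_nW_n)^2/T$. Hence every equilibrium $r$ satisfies

$$\frac{L(r)-L(r^{\rm ODC})}{L(r^{\rm ODC})}\le\frac{2\sum_nC_n}{\|D\|^2+(\sum_nW_n)^2/T}.$$

This is $O(1/N)$ if $T$ is fixed, the $C_n$ are bounded, and the $W_n$ are bounded away from zero.

### C. Comparison with the Original Proof

We retain three ideas from [3]: the expected decrease of $L$, the use of equal norms, and the first-order condition at an equilibrium. The table shows what replaces the surrounding argument. Equations (4)–(6) and the interaction term $Q$ appear in Appendix A.

| Step | Proof in [3] | Present proof |
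|---|---|---|
| Expected change of $L$ | Conditional variances, a separable upper bound, and completing the square to recover (2) | Expectation of identity (4), with (5) |
| Strict decrease away from equilibria | Full column rank of $R_n$, uniqueness in (2), and the zero-drift set (Lemmas 1, 2) | Condition (6) at $z=r_n$ |
| Convergence | Martingale convergence for the costs (Corollary 1), invariant sets for the profiles (Lemmas 3–5) | One telescoping sum |
| Nash property | An auxiliary convex function for each EV | $Q=0$ in (4) |
| Sub-optimality gap | Comparison with the optimum of a convex relaxation | Lower bound on $Q$ in (4) |

## IV. Case Studies

The two examples below test the constants obtained in the appendix. The proofs of Theorems 1–4 do not depend on them.

### A. Step Size

By Appendix A, the mean of the new profile of EV $n$ is the projection of $r_n-\gamma y_n$ onto $\operatorname{conv}(\mathcal F_n)$, where $\gamma=1/(N-1)$. Suppose that another $\gamma>0$ is used. Then $1/\gamma$ replaces $N-1$ in (6) and (7), and $2/\gamma-(N-1)$ replaces $N-1$ in (8). Theorems 1–4 therefore hold whenever $0<\gamma<2/(N-1)$.

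Convergence can fail at $\gamma=2/(N-1)$. Take $T=2$, $D=0$, and $\mathcal F_n=\{e_1,e_2\}$, the two unit coordinate vectors. If all EVs use $e_1$, then $r_n-\gamma y_n=-e_1$, whose projection is $e_2$. So all EVs move to $e_2$, and by symmetry they alternate forever. The first iteration from $r^0=0$ makes uniform choices, so it enters this cycle with probability $2^{1-N}>0$.

### B. Sub-Optimality Gap

Take $T=N+1$, with $D(1)=2$ and $D(t)=t$ for $t\ge2$. EV $n$ charges at rate 1 for one slot, which is either $n$ or $n+1$. Thus $\sum_nC_n=N$.

Let every EV choose its later slot. Then $y_n(n)=y_n(n+1)=n+1$, so no single switch changes $L$, and the profile is an equilibrium by Theorem 3. Now move all EVs to their earlier slots. The total demand rises from 2 to 3 in the first slot, falls from $N+2$ to $N+1$ in the last, and is unchanged elsewhere. The cost falls by

$$2^2+(N+2)^2-3^2-(N+1)^2=2N-2.$$

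Hence no constant smaller than 2 makes Theorem 4 valid for all $N$.

## V. Conclusions

Because the profiles of each EV have equal norms, the quadratic part of a change in $L$ involves only pairs of distinct EVs. Independent sampling lets us replace each EV's move in this part by its mean. Bounding that part from above proves that Algorithm DSC converges, and bounding it from below proves that its equilibria are within $2\sum_nC_n$ of the optimal cost.

## Appendix

### A. Preliminaries

Fix a feasible $r$, and let $y_n:=D+\sum_{m\ne n}r_m$.

*The identity.* For a feasible $s$, write $x_n:=s_n-r_n$. By P2,

$$\|x_n\|^2+2\langle r_n,x_n\rangle=\|s_n\|^2-\|r_n\|^2=0. \tag{3}$$

The total demand at $r$ equals $y_n+r_n$ for every $n$, so $L(s)-L(r)=2\sum_n\langle y_n+r_n,x_n\rangle+\|\sum_nx_n\|^2$. Expanding the last square and using (3) gives

$$L(s)-L(r)=2\sum_n\langle y_n,x_n\rangle+Q(x),\qquad Q(x):=\sum_{m\ne n}\langle x_m,x_n\rangle, \tag{4}$$

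where the last sum is over ordered pairs. For arbitrary vectors $x_1,\dots,x_N$,

$$-\sum_n\|x_n\|^2\le Q(x)\le(N-1)\sum_n\|x_n\|^2. \tag{5}$$

The left inequality is $\|\sum_nx_n\|^2\ge0$. The right one is the sum of $2\langle x_m,x_n\rangle\le\|x_m\|^2+\|x_n\|^2$ over $m<n$.

*The optimality condition.* Let $r^+$ be the random result of one iteration from $r$, and let $u_n:=E(r_n^+)-r_n$ be the mean move of EV $n$. The announced signal $d$ satisfies $N(d-r_n)=y_n-(N-1)r_n$. So (2) says that $u_n$ minimizes $\|y_n+(N-1)v\|^2$ over $v$ in the convex set $\operatorname{conv}(\mathcal F_n)-r_n$. The derivative at $u_n$ toward any point of this set is nonnegative, and thus

$$\big\langle y_n+(N-1)u_n,\ z-r_n-u_n\big\rangle\ge0\qquad\text{for all }z\in\mathcal F_n. \tag{6}$$

Taking expectations in (3) with $s=r^+$ gives $E\|r_n^+-r_n\|^2=-2\langle r_n,u_n\rangle$. An EV with zero mean move therefore stays put with probability 1. Hence *$r$ is an equilibrium if and only if all $u_n$ are zero.*

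### B. Proof of Theorems 1 and 2

Choosing $z=r_n$ in (6) gives

$$\langle y_n,u_n\rangle\le-(N-1)\|u_n\|^2. \tag{7}$$

Take expectations in (4) with $s=r^+$. Independence gives $E\langle x_m,x_n\rangle=\langle u_m,u_n\rangle$ for $m\ne n$. By (7) and the upper bound in (5),

$$E\,L(r^+)-L(r)=2\sum_n\langle y_n,u_n\rangle+Q(u)\le-(N-1)\sum_n\|u_n\|^2. \tag{8}$$

The right side is zero at equilibria and negative at all other feasible profiles. There are finitely many of the latter, so on them it is at most $-\varepsilon$ for some $\varepsilon>0$.

Let $\tau$ be the first $k\ge1$ for which $r^k$ is an equilibrium, with $\tau=\infty$ if there is none. Applying (8) conditionally on $r^k$ gives

$$\varepsilon\Pr\{\tau>k\}\le E\,L(r^k)-E\,L(r^{k+1}),\qquad k\ge1.$$

Summing over $k$ and using $L\ge0$ yields $\varepsilon\,E(\tau-1)\le E\,L(r^1)<\infty$. So $\tau$ is finite with probability 1, and in particular an equilibrium exists. By Definition 1, the sequence almost surely stays at $r^\tau$ from then on. □

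### C. Proof of Theorem 3

If $s$ differs from $r$ only for EV $n$, then $Q(x)=0$ in (4). Hence $r$ is a Nash equilibrium exactly when

$$\langle y_n,z-r_n\rangle\ge0\qquad\text{for all }n\text{ and all }z\in\mathcal F_n. \tag{9}$$

At an equilibrium all $u_n$ are zero, and (6) becomes (9). Conversely, averaging (9) over $z=r_n^+$ gives $\langle y_n,u_n\rangle\ge0$, and then (7) forces $u_n=0$ for every $n$. □

### D. Proof of Theorem 4

Let $r$ be an equilibrium and take $s=r^{\rm ODC}$. By (4), (9) and the lower bound in (5),

$$L(r)-L(s)\le-Q(x)\le\sum_n\|x_n\|^2=\sum_n\big(2C_n-2\langle r_n,s_n\rangle\big)\le2\sum_nC_n,$$

where the last step uses P3. □
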